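# Boolean Sensitivity and the Cost of Valid Signal Classification with Many Sequences of Tests

Claude

*Autonomous unpublished manuscript*

**Summary.** When $m$ features are tested in $J$ studies, each feature belongs to one of $2^J$ signal classes, and an integrative analysis assigns features to chosen sets of classes. This paper asks how many features are needed to control misclassification whatever the true classes are, while coming within $\varepsilon m$ correct classifications of the oracle for any given prior. The test statistics are assumed independent given the classes, with known null and non-null distributions that are neither too close nor too far apart. The required number $m^\star$ is governed by the Boolean sensitivity $s$ of the sets. For every $J$ and every choice of sets, the order of $\log m^\star$ lies between $s^{1/3}$ and $s^2$, and neither exponent can be improved. The exact order is $J^{1/3}u^{2/3}$ for the claim that a feature is non-null in at least $u\le J/2$ studies. For classification into all the individual classes under total error control, it is only $J^{1/3}$. The upper bounds extend to priors learned within a working model, and to non-null distributions that can be estimated at a polynomial rate.

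**Keywords:** False Discovery Rate, Integrative Analysis, Partial Conjunction, Population Recovery, Sensitivity Theorem, Signal Classification

## 1. Introduction

### 1.1. Overview

Integrative studies now test the same features in dozens of tissues or hundreds of traits. The signal class of a feature is the vector $\theta\in\{0,1\}^J$ recording the studies in which it is non-null. A scientific claim about the feature states that $\theta$ lies in some set. For example, the feature may be active everywhere, active in exactly one tissue, or active in a majority of tissues.

Xiang, Zhao and Cai (2019) formalized this as signal classification. They introduced total and set-specific false discovery rates, derived the oracle procedures, and showed for $J=2$ that data-driven procedures can match them. Their formulation extends to any $J$, but their theory keeps $J$ fixed, and they left the growth of the number of classes for future work. With 53 tissues, as in their motivating example, there are far more classes than features. The class probabilities must then be described by a working model, and error rates computed from that model can be wrong when the model is wrong.

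This paper asks which claims can still be made validly and with oracle power. Let $m^\star$ be the number of features needed so that, for any working prior, some procedure controls misclassification under every configuration of classes and nearly matches the oracle when that prior is correct. Table 1 summarizes the results.

**Table 1.** Order of $\log m^\star$ for independent statistics with known distributions satisfying (C1) and (C2) of Section 2, at a fixed tolerance $\varepsilon$

| Sets of interest | Order of $\log m^\star$ |
|---|---|
| Non-null in all studies, or in exactly one | $J^{1/3}$ |
| Non-null in at least $u\le J/2$ studies | $J^{1/3}u^{2/3}$ |
| Non-null in a majority of studies | $J$ |
| Each of the $2^J-1$ non-null classes, under total error control | $J^{1/3}$ |
| Arbitrary sets with sensitivity $s$, for any $J$ | between $s^{1/3}$ and $s^2$ |

The sensitivity of a set is the largest number of studies that can each, by changing status alone, move a given class into or out of the set. The last row shows that this one number determines $\log m^\star$ up to a polynomial, however many studies there are.

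The third and fourth rows give an unexpected comparison. A yes-or-no claim about the majority can be supported for only about $\log m$ studies. A claim that names the entire class of each feature can be supported for about $(\log m)^3$ studies, even though the number of classes then exceeds every power of $m$.

The main technical result is Proposition 2. Consider any rule that guesses a class from the data. The probability that its guess is correct can be estimated, without labels and without a model for the classes, from $\exp\{O(J^{1/3})\}$ features.

### 1.2. Related work

Empirical Bayes methods for several sequences include those of Heller and Yekutieli (2014), Urbut et al. (2019) and Koch et al. (2022). The latter two handle many conditions by structuring or pruning the prior. Partial conjunction hypotheses were studied by Benjamini and Heller (2008), and Liu and Lin (2026) give a recent treatment of optimality for composite nulls. The aim of being valid without a working model and powerful with it is familiar from Lei and Fithian (2018). None of these papers appears to determine how many features a given set of classes requires as $J$ grows.

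The closest mathematical results concern population recovery (Dvir et al., 2012). Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2020) showed that, under bit-flip noise, estimating the probability of each class to a small constant accuracy takes $\exp\{\Theta(J^{1/3})\}$ observations. The exponent $1/3$ for a single class, and the use of analytic continuation to obtain it, are theirs. In signal classification the claimed class is chosen from the same data that must verify it. The number of correct claims is a sum over exponentially many classes, so accuracy for each class separately does not control it.

For binary decisions, Luo, Fithian and Lei (2024) estimate the false discovery rate of an arbitrary procedure by resampling one coordinate at a time. Proposition 1 uses a higher-order version of that device. Proposition 2 adds noise and then extrapolates it away, in the spirit of Cook and Stefanski (1994), Oliveira, Lei and Tibshirani (2021) and Leiner et al. (2025).

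Three results on Boolean functions are used as stated: the sensitivity theorem of Huang (2019), an inequality of Paturi (1992), and a separation of Bun and Thaler (2020). The symmetrization argument follows Nisan and Szegedy (1994). The duality between polynomial approximation and matching moments is standard; see Bogdanov et al. (2016). The link between sensitivity and false discovery control appears to be new.

### 1.3. Organization of the paper

Section 2 defines the model and $m^\star$. Section 3 constructs the procedure and states the main theorems. Section 4 discusses limitations. Proofs are in Section 5, and three auxiliary lemmas are in the Appendix.

## 2. Problem formulation

### 2.1. Definitions

Feature $i$ has class $\theta_i\in\{0,1\}^J$ and statistics $X_i=(X_{1i},\dots,X_{Ji})$. Given the classes, all statistics are independent, and $X_{ji}$ has density $f_{j0}$ if it is null and $f_{j1}$ otherwise. Write $f_\theta=\prod_j f_{j\theta_j}$, with expectation $\mathbb E_\theta$. For a signed measure $\Delta$ on $\{0,1\}^J$, write
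$$f_\Delta=\sum_\theta\Delta(\theta)f_\theta,\qquad \Delta(\varphi)=\sum_\theta\Delta(\theta)\varphi(\theta).$$
The number of ones in $\theta$ is $|\theta|$, and the Hamming distance is $|\theta-a|$.

Let $\tau_j$ be the total variation distance between $f_{j0}$ and $f_{j1}$. Two conditions are used, for a fixed $\kappa\in(0,1/2]$ and all $j$:

- **(C1)** $\kappa\le\tau_j\le1-\kappa$.
- **(C2)** $\chi^2(f_{j1}\|f_{j0})\le1/\kappa$ and $\chi^2(f_{j0}\|f_{j1})\le1/\kappa$.

The upper bounds need only (C1). Both conditions hold, for suitable $\kappa$, for $N(0,1)$ against $N(\mu,\sigma^2)$ with fixed $\mu\ne0$ and $1/2<\sigma^2<2$. This covers the simulations of Xiang et al. (2019). The densities are treated as known until Theorem 4(ii).

The sets of interest $S_1,\dots,S_K$ are disjoint, nonempty, proper subsets of $\{0,1\}^J$. Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. The *sensitivity* of the sets is
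$$s=\max_{1\le k\le K}\ \max_{\theta\in\{0,1\}^J}\ \#\{j: I(\theta^{(j)}\in S_k)\ne I(\theta\in S_k)\}.$$

The sets are *symmetric* if membership depends only on $|\theta|$. In that case call $u$ a jump if some $S_k$ contains exactly one of the levels $|\theta|=u-1$ and $|\theta|=u$. The *depth* is
$$r=\max\{\min(u,J-u+1): u\text{ is a jump}\}.$$
For the partial conjunction set $\{|\theta|\ge u\}$, the depth is $\min(u,J-u+1)$.

### 2.2. Signal classification problems

A procedure, possibly randomized, uses all the data to give each feature a label $\delta_i\in\{0,\dots,K\}$. Label $0$ makes no claim, and label $k\ge1$ is correct if $\theta_i\in S_k$.

To treat both error criteria together, let $\mathcal A$ be a partition of $\{1,\dots,K\}$ into $G$ groups. A single group gives total error control, and $K$ groups give set-specific control. For $A\in\mathcal A$, let $R_A$ be the number of features with a label in $A$, and let $T_A$ be the number of these that are correct. Power is measured by $\mathrm{tETP}=\mathbb E\sum_A T_A$.

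Fix a tolerance $\varepsilon\in(0,1/20]$ and levels $\alpha_A\in[\varepsilon,1/2]$. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\varepsilon$.

When the classes are drawn independently from a prior $\pi$, the oracle power is
$$\mathrm{OR}(\pi)=\sup\{\mathrm{tETP}_\pi:\ \mathbb E_\pi(R_A-T_A)\le\alpha_A\mathbb E_\pi R_A\text{ for all }A\}.$$
This is the benchmark of Xiang et al. (2019).

**Definition 1 (Validity).** A procedure is $\varepsilon$-valid if, for every fixed $\theta_1,\dots,\theta_m$,
$$\mathbb P\{R_A-T_A\le(\alpha_A+\varepsilon)R_A\text{ for all }A\}\ge1-\varepsilon.\tag{1}$$

**Definition 2 (Optimality).** A procedure is $\varepsilon$-optimal at $\pi$ if $\mathrm{tETP}_\pi\ge\mathrm{OR}(\pi)-\varepsilon m$. The number $m^\star$ is the least positive integer such that, for all $m\ge m^\star$ and every prior $\pi$, some procedure is both $\varepsilon$-valid and $\varepsilon$-optimal at $\pi$.

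The procedure in Definition 2 may depend on $\pi$, so $m^\star$ measures the cost of validity alone. Theorem 4 adds the cost of learning $\pi$.

## 3. Proposed methods

### 3.1. Oracle rules and their correct classifications

A *rule* is a collection $\psi=(\psi_1,\dots,\psi_K)$ of nonnegative functions with sum at most one. It gives a feature with statistics $x$ the label $k$ with probability $\psi_k(x)$. For a feature of class $\theta$, the probability of a correct label in group $A$ is
$$\varphi_{\psi,A}(\theta)=\sum_{k\in A}I(\theta\in S_k)\,\mathbb E_\theta\psi_k(X).$$

Let $P_\pi$ be the joint law of $(\theta,X)$ under the prior $\pi$. For a joint law $P$, let $\rho_A(\psi,P)$ be the probability of a label in $A$, and $\sigma_A(\psi,P)$ the probability of a correct label in $A$. Under $\pi$, any procedure has the same expected counts as the rule $\psi_k(x)=m^{-1}\sum_i\mathbb P(\delta_i=k\mid X_i=x)$. Hence
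$$\frac{\mathrm{OR}(\pi)}m=\sup\Big\{\sum_A\sigma_A(\psi,P_\pi):\ \sigma_A(\psi,P_\pi)\ge(1-\alpha_A)\rho_A(\psi,P_\pi)\text{ for all }A\Big\}.\tag{2}$$

A rule can be checked against the data if $\varphi_{\psi,A}$ can be estimated without knowing the prior. For $M\ge1$, call a function $\varphi$ on $\{0,1\}^J$ *$(M,\eta)$-estimable* if there is a statistic $g$ with
$$|g|\le M\quad\text{and}\quad|\mathbb E_\theta g(X)-\varphi(\theta)|\le\eta\ \text{ for all }\theta.$$

**Proposition 1.** *Under (C1), every $\varphi_{\psi,A}$ is $\big((4/\kappa)^{s^2},0\big)$-estimable.*

The next result is much stronger for claims expressed through Hamming distance. It allows the centre $a$ to be an arbitrary randomized function of the data.

**Proposition 2.** *Assume (C1). Let $\psi(a\mid x)\ge0$ for $a\in\{0,1\}^J$, with $\sum_a\psi(a\mid x)\le1$, and define*
$$p_l(\theta)=\sum_{a:|\theta-a|=l}\mathbb E_\theta\,\psi(a\mid X).$$
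*Let $r\ge1$ be an integer, $D\subset\{0,\dots,r-1\}$, $\eta\in(0,1)$ and $\ell=r+\log(1/\eta)$. Then $\sum_{l\in D}p_l$ is $(M,\eta)$-estimable with*
$$\log M\le C(J^{1/3}\ell^{2/3}+\ell).$$

### 3.2. Data-driven procedure

Let $\mathcal P$ be a working model, that is, a set of priors. Put $\eta=\varepsilon^2/(30G)$. Choose priors $\pi^1,\dots,\pi^N$ such that every member of $\mathcal P$ is within total variation distance $\eta$ of one of them. Table 2 describes the procedure.

**Table 2.** Data-driven algorithm for total or set-specific error control

- **Step 1.** For each $n\le N$, take a rule $\psi^n$ that maximizes $\sum_A\sigma_A$ under $P_{\pi^n}$ to within $\eta$, subject to $\sigma_A\ge(1-\alpha_A)\rho_A-2\eta$ for all $A$.
- **Step 2.** Apply $\psi^n$ independently to each feature and record the counts $R_A^n$. Compute $\hat T_A^n=\sum_i g_A^n(X_i)$, where $g_A^n$ estimates $\varphi_{\psi^n,A}$ with bound $M$ and bias at most $\eta$.
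- **Step 3.** Retain group $A$ of candidate $n$ if $\hat T_A^n-3\eta m\ge(1-\alpha_A-\varepsilon)R_A^n$. Change the labels in all other groups to $0$.
- **Step 4.** Report the candidate with the largest sum of $\hat T_A^n$ over its retained groups.

**Proposition 3.** *Suppose every $\varphi_{\psi,A}$ is $(M,\eta)$-estimable and*
$$m\ge8M^2\eta^{-2}\log(12NG/\varepsilon).$$
*Then the procedure in Table 2 is $\varepsilon$-valid, and it is $\varepsilon$-optimal at every $\pi\in\mathcal P$.*

### 3.3. Required number of features

Theorem 1 covers arbitrary sets. Its bounds do not involve $J$.

**Theorem 1.** *Assume (C1) and (C2). For any sets of interest, under total or set-specific error control,*
$$c\,s^{1/3}-C\le\log m^\star\le C\,s^2.$$
*Neither exponent can be improved. For the single set $\{(1,\dots,1)\}$, $\log m^\star\le Cs^{1/3}$. There is also a sequence of single sets with $s\to\infty$ and $\log m^\star\ge s^{2-o(1)}$.*

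Theorem 2 gives the exact order for all claims about the number of studies in which a feature is non-null.

**Theorem 2.** *Assume (C1) and (C2). For symmetric sets of depth $r$, under total or set-specific error control,*
$$c\,J^{1/3}r^{2/3}-C\le\log m^\star\le C\,J^{1/3}r^{2/3}.$$

Theorem 3 gives the exact order for the finest classification.

**Theorem 3.** *Assume (C1) and (C2). Let each of the $2^J-1$ non-null classes be its own set of interest. Under total error control,*
$$c\,J^{1/3}-C\le\log m^\star\le C\,J^{1/3}.$$

**Remark 1.** Below the lower bounds, the loss of power is large. For some prior and some group $A$, the oracle has power at least $(1-\varepsilon)m$, while every $\varepsilon$-valid procedure has power at most $(\alpha_A+5\varepsilon)m$. The same holds if validity is taken to mean that the marginal false discovery rates are at most $\alpha_A+\varepsilon$ under every prior.

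### 3.4. Unknown priors and non-null distributions

Let $L$ denote $s^2$, $J^{1/3}r^{2/3}$ or $J^{1/3}$ in the setting of Theorem 1, 2 or 3, respectively.

**Theorem 4.** *Assume (C1) and $m\ge e^{CL}\log(2N)$.*

*(i) The procedure in Table 2 is $\varepsilon$-valid, and it is $\varepsilon$-optimal at every $\pi\in\mathcal P$.*

*(ii) Suppose the $f_{j1}$ are unknown and the classes are drawn independently from a prior $\pi$. Let $\hat f_{j1}$ be estimates computed from the first $\lfloor\varepsilon m\rfloor$ features, taking countably many values and satisfying (C1). Suppose that $m^\gamma\ge e^{CL}$ and that, with probability at least $1-\varepsilon$,*
$$\sum_j\pi(\theta_j=1)\,\|\hat f_{j1}-f_{j1}\|_1\le m^{-\gamma}.\tag{3}$$
*Apply Table 2 to the remaining features, using the $\hat f_{j1}$. Then the event in (1) has probability at least $1-2\varepsilon$. If $\pi\in\mathcal P$, then also $\mathrm{tETP}_\pi\ge\mathrm{OR}(\pi)-3\varepsilon m$.*

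**Remark 2.** In the setting of Theorem 3, fix $\beta\in(0,1)$ and let $\mathcal P$ contain all priors supported on at most $m^{1-\beta}$ classes, whose identities are unknown. Listing the supports and discretizing the weights gives $\log N\le CJm^{1-\beta}$. One procedure is therefore valid everywhere and optimal over all of $\mathcal P$ when $J\le c(\beta\log m)^3$.

**Remark 3.** For large $m$ and $J\le m^{1/4}$, condition (3) holds with $\gamma=1/20$, uniformly over priors, in the following two cases. They are verified in Section 5.6.

- (a) The nulls are $N(0,1)$ and the alternatives are $N(\mu_j,1)$, with unknown $|\mu_j|$ in a fixed compact subset of $(0,\infty)$.
- (b) The statistics are $p$-values with uniform nulls, and the unknown $f_{j1}$ have a known Lipschitz bound and satisfy $f_{j1}(1)=0$.

## 4. Discussion

The number of signal classes is a poor guide to the difficulty of error control. What matters is the shape of the sets being claimed. Naming a feature's whole class under total error control has the same order of $\log m^\star$ as a claim about one fixed class, and a much smaller order than a majority claim.

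The results have several limits. They use independence across studies and features. The loss of power is measured on the scale $m$, so the guarantees are informative when the oracle classifies a non-vanishing fraction of the features. The lower bounds concern the least favorable prior. The constants are not optimized, the estimator in Proposition 2 is obtained by convex duality, and no claim of computational efficiency is made.

For a general non-symmetric set, Theorem 1 determines $\log m^\star$ only up to a polynomial. Since both exponents are sharp, an exact order would require a finer quantity than sensitivity. Finding that quantity is an open problem.

## 5. Proofs of the theoretical results

Let $\beta_j(x)=I\{f_{j1}(x)>f_{j0}(x)\}$, and define
$$e_{j1}(x)=\frac{\beta_j(x)-\int\beta_jf_{j0}}{\tau_j},\qquad e_{j0}(x)=1-e_{j1}(x)=\frac{\int\beta_jf_{j1}-\beta_j(x)}{\tau_j}.$$
For $a\in\{0,1\}$ these satisfy
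$$\mathbb E_\theta\,e_{ja}(X_j)=I(\theta_j=a),\qquad|e_{ja}|\le1/\kappa.\tag{4}$$

### 5.1. Proof of Proposition 1

Huang (2019) proved that a Boolean function of sensitivity at most $s$ is a multilinear polynomial of degree at most $d=s^2$. With $\chi_B(\theta)=\prod_{j\in B}(-1)^{\theta_j}$, one can therefore write
$$I(\theta\in S_k)=\sum_{|B|\le d}b_{kB}\,\chi_B(\theta).$$
The polynomial has integer coefficients in the variables $\theta_j$. Substituting $\theta_j=\{1-(-1)^{\theta_j}\}/2$ shows that each $b_{kB}$ is an integer multiple of $2^{-d}$. Parseval's identity and disjointness then give
$$\sum_{k,B}|b_{kB}|\le2^d\sum_{k,B}b_{kB}^2=2^d\sum_k2^{-J}|S_k|\le2^d.$$
Also $2^{-J}|S_k|=b_{k\emptyset}\ge2^{-d}$, so that
$$K\le2^{s^2}.\tag{5}$$

For $a\in\{0,1\}^B$, let $\psi_k^{B,a}(x)$ be the result of integrating $\psi_k(x)$ over the coordinates in $B$ against $\prod_{j\in B}f_{ja_j}$. Define
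$$g(x)=\sum_{k\in A}\ \sum_{|B|\le d}b_{kB}\sum_{a\in\{0,1\}^B}\chi_B(a)\,\psi_k^{B,a}(x)\prod_{j\in B}e_{ja_j}(x_j).$$
The last two factors depend on disjoint coordinates. By (4), only $a=\theta_B$ contributes to the expectation, and for this $a$ one has $\mathbb E_\theta\psi_k^{B,a}=\mathbb E_\theta\psi_k$. Thus $\mathbb E_\theta g=\varphi_{\psi,A}(\theta)$. Finally, $|g|\le2^d\cdot2^d\kappa^{-d}$. ∎

### 5.2. Proof of Proposition 2

Let $h_j=\min(f_{j0},f_{j1})/(1-\tau_j)$, which is a density. For complex $z$ and $t$, define
$$f_{jb}^z=(1-z)f_{jb}+zh_j,\qquad H_\theta(z,t)=\sum_a t^{|\theta-a|}\int\psi(a\mid y)\prod_jf_{j\theta_j}^z(y_j)\,dy.$$
This is a polynomial in $(z,t)$, and $H_\theta(0,t)=\sum_lp_l(\theta)t^l$. The proof estimates $H_\theta$ for small positive $z$ and for $t$ near one, and then continues analytically in each variable.

*Step 1: a perturbation that leaves an unbiased estimate of the class.* Fix $z\in(0,1/2]$ and one coordinate, and drop the index $j$. Let $\xi$ be Bernoulli($z$), independent of $X$. Set $Y=X$ if $\xi=0$, and draw $Y$ independently from $h$ if $\xi=1$. Define
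$$U=\beta(Y)+\xi\,\Gamma\{e_1(X)-\beta(Y)\},\qquad\Gamma=\frac{(1-z)(1-\tau)+z}{z}\le\frac1z.$$
The term in braces equals $e_1(X)$ or $-e_0(X)$, so it is bounded by $1/\kappa$.

Suppose $X\sim f_b$. Then $Y\sim f_b^z$, and
$$\mathbb P(\xi=1\mid Y)=zh(Y)/f_b^z(Y)\le1/\Gamma.$$
Equality holds when $\beta(Y)\ne b$, because then $f_b(Y)=(1-\tau)h(Y)$. Given $\xi=1$ and $Y$, the variable $X$ still has density $f_b$. Considering the cases $\beta(Y)=b$ and $\beta(Y)\ne b$ separately gives
$$\mathbb E(U\mid Y)=b,\qquad\operatorname{var}(U\mid Y)\le\frac1{z\kappa^2}.\tag{6}$$
In addition, $|U|$ and $|1-U|$ are at most $2/(z\kappa)$, and their conditional means given $X$ are at most $2/\kappa$.

Let $t=1-v$ with $0\le v\le z\kappa^2/5$, and put
$$\omega^0=1-vU,\qquad\omega^1=1-v(1-U).$$
For $a\in\{0,1\}$, the preceding bounds give
$$\omega^a\ge\tfrac12,\qquad\mathbb E(\omega^a\mid Y)=t^{I(a\ne b)},\qquad|\mathbb E(\omega^a\mid X)-1|\le2v/\kappa.\tag{7}$$
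The key inequality is
$$\mathbb E\{(\omega^a)^2/\omega^b\mid Y\}\le1.\tag{8}$$
For $a=b$ it follows from (7). For $a\ne b$, write
$$(\omega^a)^2/\omega^b=2\omega^a-\omega^b+v^2(2U-1)^2/\omega^b.$$
By (6) and (7), the conditional mean is at most
$$1-2v+2v^2\Big(1+\frac4{z\kappa^2}\Big)\le1-2v+\frac{10v^2}{z\kappa^2}\le1.$$

*Step 2: a bounded estimator of $H_\theta(z,t)$.* Apply Step 1 independently in every coordinate. Let $\Omega^a=\prod_j\omega_j^{a_j}$, and define the nonnegative statistic
$$W(X)=\mathbb E\Big\{\sum_a\psi(a\mid Y)\,\Omega^a\ \Big|\ X\Big\}.$$
It does not depend on $\theta$. Under $f_\theta$, the coordinates are conditionally independent given $Y$. Hence (7) gives $\mathbb E_\theta W=H_\theta(z,t)\le1$.

Let $E$ be an event determined by $X$. The Cauchy–Schwarz inequality, with the weight $\Omega^\theta$ of the true class, gives
$$\{\mathbb E_\theta(WI_E)\}^2\le\mathbb E_\theta\Big\{\sum_a\psi(a\mid Y)\frac{(\Omega^a)^2}{\Omega^\theta}\Big\}\ \mathbb E_\theta(\Omega^\theta I_E).$$
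The first factor is at most one, by (8) and conditioning on $Y$. Thus the data-dependent choice among $2^J$ centres costs nothing.

For the second factor, $\mathbb E(\Omega^\theta\mid X)$ is a product of independent variables. By (7), each has mean one and variance at most $4v^2/\kappa^2$. A second use of Cauchy–Schwarz bounds the factor by $\exp(2Jv^2/\kappa^2)\,\mathbb P_\theta(E)^{1/2}$. Since $v\le z\kappa$,
$$\mathbb E_\theta(WI_E)\le e^{Jz^2}\,\mathbb P_\theta(E)^{1/4}.$$
Take $E=\{W>\Lambda\}$, which has probability at most $1/\Lambda$. Then
$$0\le H_\theta(z,t)-\mathbb E_\theta\min(W,\Lambda)\le e^{Jz^2}\Lambda^{-1/4}.$$

Now let $\Delta$ be a signed measure with $\|\Delta\|_1=1$ and $\|f_\Delta\|_1\le1/M$, and write $H_\Delta=\sum_\theta\Delta(\theta)H_\theta$. The choice $\Lambda=M^{4/5}$ gives
$$|H_\Delta(z,t)|\le2e^{Jz^2}M^{-1/5}\qquad\text{for }0<z\le\tfrac12,\quad1-z\kappa^2/5\le t\le1.\tag{9}$$

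*Step 3: removing the perturbation.* By (C1), $h_j\le f_{jb}/\kappa$. For complex $z$, Cauchy–Schwarz therefore gives
$$\int|f_{jb}^z|\le\{1+|z|^2\chi^2(h_j\|f_{jb})\}^{1/2}\le e^{|z|^2/(2\kappa)}.$$
Hence $|H_\Delta(z,t)|\le e^{J|z|^2/(2\kappa)}$ whenever $|t|\le1$.

Fix $Z\in(0,1/2]$ and put $\lambda=Z\kappa^2/10$. For $t\in[1-\lambda,1]$, inequality (9) holds for all $z\in[Z/2,Z]$. So the polynomial
$$w\mapsto e^{-JZ^2/(2\kappa)}H_\Delta(Zw,t)$$
is bounded by one on the unit disc and by $2M^{-1/5}$ on $[1/2,1]$. Lemma 1 gives
$$|H_\Delta(0,t)|\le\zeta:=2e^{JZ^2/(2\kappa)}M^{-1/100},\qquad t\in[1-\lambda,1].$$

*Step 4: extracting the coefficients.* Apply Lemma 1 again, now to $H_\Delta(0,t)=\sum_l\Delta(p_l)t^l$. This polynomial is at most $\zeta^{\lambda/10}$ in modulus on $|t|=1/4$. Cauchy's estimate yields
$$\sum_{l<r}|\Delta(p_l)|\le4^r\zeta^{\lambda/10}.$$
The right side is at most $\eta$ once $\log M\ge C(JZ^2+\ell/Z)$. With $Z=\min\{1/2,(\ell/J)^{1/3}\}$, it is enough that $\log M=C(J^{1/3}\ell^{2/3}+\ell)$. Lemma 2 completes the proof. ∎

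### 5.3. Proof of Proposition 3

The constants below leave room for the perturbation used in Section 5.6.

*Validity.* Let $T_A^n$ count the correct labels of candidate $n$ in group $A$, before Step 3 of Table 2. The difference $\hat T_A^n-T_A^n$ is a sum of $m$ independent terms. Each is bounded by $2M$ and has mean at most $2\eta$ in absolute value. By Hoeffding's inequality, the event
$$\mathcal E=\{|\hat T_A^n-T_A^n|\le3\eta m\text{ for all }n,A\}$$
fails with probability at most $2NG\exp\{-m\eta^2/(8M^2)\}$. On $\mathcal E$, every retained group satisfies $T_A^n\ge(1-\alpha_A-\varepsilon)R_A^n$. This proves (1).

*Optimality.* Let $P$ be the true joint law, with prior $\pi\in\mathcal P$. Choose $n$ so that $P_{\pi^n}$ is within total variation distance $2\eta$ of $P$.

Both $\sigma_A-(1-\alpha_A)\rho_A$ and $\sum_A\sigma_A$ are expectations of variables whose range has length at most one. Every rule feasible in (2) is therefore feasible in Step 1 of Table 2, and its objective changes by at most $2\eta$. Write $\sigma_A,\rho_A$ for the values at $(\psi^n,P_{\pi^n})$. Then
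$$\sum_A\sigma_A\ge\mathrm{OR}(\pi)/m-3\eta.$$

Except with probability $4Ge^{-2m\eta^2}$, all the $R_A^n/m$ and $T_A^n/m$ are within $3\eta$ of $\rho_A$ and $\sigma_A$. When this event and $\mathcal E$ both hold,
$$\hat T_A^n/m-3\eta\ge(1-\alpha_A)\rho_A-11\eta,\qquad(1-\alpha_A-\varepsilon)R_A^n/m\le(1-\alpha_A-\varepsilon)\rho_A+3\eta.$$
So group $A$ is retained unless $\sigma_A\le\rho_A<14\eta/\varepsilon$.

The score of candidate $n$ in Step 4 is thus at least $m(\sum_A\sigma_A-14G\eta/\varepsilon-6G\eta)$. The number of correct labels of the reported candidate is at least its score minus $3G\eta m$. That number is therefore at least
$$\mathrm{OR}(\pi)-(14G\eta/\varepsilon+12G\eta)m\ge\mathrm{OR}(\pi)-\varepsilon m/2.$$
The two exceptional events have total probability at most $\varepsilon/2$. Taking expectations proves optimality. ∎

### 5.4. Upper bounds in Theorems 1–3, and Theorem 4(i)

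By Proposition 3, it suffices to show that $G\le e^{CL}$ and that every $\varphi_{\psi,A}$ is $(e^{CL},\eta)$-estimable. The bounds on $m^\star$ are the case $N=1$.

For arbitrary sets, this follows from Proposition 1 and (5).

For the classification in Theorem 3, $G=1$. Identify each label with its class $a$. Then $\varphi_{\psi,A}=p_0$, and Proposition 2 applies with $r=1$.

For symmetric sets, membership is constant on $r\le|\theta|\le J-r$. Hence $G\le K\le2r+1$, and
$$I(\theta\in S_k)=b_k\pm I(|\theta|\in D_k)\pm I(J-|\theta|\in D_k')$$
for some $b_k\in\{0,1\}$ and $D_k,D_k'\subset\{0,\dots,r-1\}$. Multiply this identity by $\mathbb E_\theta\psi_k$. The first term has the unbiased estimator $b_k\psi_k$. The other two are covered by Proposition 2, with $\psi(a\mid x)$ placing mass $\psi_k(x)$ at $(0,\dots,0)$ or at $(1,\dots,1)$. Use accuracy $\eta/(2K)$ for each term and sum over $k\in A$. Since $\ell\le Cr$ and $r\le J$, this gives $\log M\le CJ^{1/3}r^{2/3}$.

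The set $\{(1,\dots,1)\}$ has $s=J$ and $r=1$. This proves the first sharpness assertion of Theorem 1. ∎

### 5.5. Lower bounds in Theorems 1–3

*Step 1: reduction to two priors.* Suppose that for some $k$ there are priors with
$$\pi(S_k)\ge1-\varepsilon,\qquad\pi'(S_k)\le\varepsilon,\qquad\|f_\pi-f_{\pi'}\|_1\le\zeta.\tag{10}$$
It will be shown that $m^\star\ge\varepsilon/\zeta$.

Let $m\le\varepsilon/\zeta$, take an $\varepsilon$-valid procedure, and let $A$ be the group containing $k$. Under $\pi'$, the expected number of wrong labels in $A$ is at most $(\alpha_A+2\varepsilon)m$. This is the only use of validity, and it also follows from the marginal criterion in Remark 1.

The expected number of features labelled $k$ is then at most $(\alpha_A+3\varepsilon)m$ under $\pi'$. The two laws of the data are within total variation distance $\varepsilon$, so it is at most $(\alpha_A+4\varepsilon)m$ under $\pi$. All other labels contribute at most $\varepsilon m$ expected correct classifications under $\pi$. Thus
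$$\mathrm{tETP}_\pi\le(\alpha_A+5\varepsilon)m\le0.75m.$$
Giving every feature the label $k$ is feasible for the oracle, so $\mathrm{OR}(\pi)\ge(1-\varepsilon)m$. The procedure is therefore not $\varepsilon$-optimal at $\pi$.

*Step 2: constructing the priors.* Suppose there are a class $\theta^\circ$, a set $\mathcal I$ of $n$ coordinates, and an integer $1\le r\le(n+1)/2$ with the following property. All classes obtained from $\theta^\circ$ by flipping $r-1$ coordinates in $\mathcal I$ lie on one side of $S_k$, and all those obtained by flipping $r$ lie on the other side. It will be shown that (10) holds with
$$\zeta=C\exp(-c\,n^{1/3}r^{2/3}).\tag{11}$$

The following inequality is due to Paturi (1992); see Aaronson and Shi (2004) for this form. If a real polynomial $p$ is bounded by $3/2$ in absolute value on $\{0,\dots,Q\}$, and $|p(r)-p(r-1)|\ge\varepsilon$ for some $1\le r\le Q$, then $\deg p\ge c\{r(Q-r+1)\}^{1/2}$. In particular, for some $c_1\in(0,1]$, $\deg p\ge c_1(rQ)^{1/2}$ whenever $Q\ge2r$.

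Put $c_2=\{\kappa c_1/(4e)\}^{2/3}$ and $c_3=(c_2/2)^{3/2}$. If $n<2/c_3$, two point masses give (11) with a suitable $C$. Otherwise it may be assumed that $r\le c_3n$. Indeed, if $r$ is larger, let $r'=\lfloor c_3n/2\rfloor$, flip $r-r'$ coordinates of $\theta^\circ$ in $\mathcal I$, and delete them from $\mathcal I$. The property then holds for $r'$, at least $n/2$ coordinates remain, and $n^{1/3}r^{2/3}$ changes by a bounded factor.

Set
$$Q=\lfloor c_2r^{1/3}n^{2/3}\rfloor\in[2r,n],\qquad d=\lceil c_1(rQ)^{1/2}\rceil.$$
Let $b(l)$ be the probability that flipping a uniformly chosen $l$-subset of $\mathcal I$ gives a class in $S_k$. Then $|b(r)-b(r-1)|=1$. By Paturi's inequality, no polynomial of degree below $d$ approximates $b$ within $(1-\varepsilon)/2$ on $\{0,\dots,Q\}$.

Lemma 3 supplies distributions $\nu,\nu'$ on $\{0,\dots,Q\}$ whose moments of order below $d$ agree and for which $\nu(b)-\nu'(b)>1-\varepsilon$. Draw $l$ from $\nu$ or $\nu'$ and flip a uniform $l$-subset of $\mathcal I$. The resulting priors $\pi,\pi'$ satisfy the first two parts of (10).

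For the third part, let $\xi_j=f_{j,1-\theta_j^\circ}/f_{j,\theta_j^\circ}-1$. By (C2), under $f_{\theta^\circ}$ these variables are independent, with mean zero and variance at most $1/\kappa$. Expanding the likelihood ratios gives
$$\frac{f_\pi-f_{\pi'}}{f_{\theta^\circ}}=\sum_{B\subset\mathcal I}q_{|B|}\prod_{j\in B}\xi_j,\qquad q_i=\sum_l\{\nu(l)-\nu'(l)\}\binom li\Big/\binom ni.$$
Here $q_i=0$ for $i<d$, and $|q_i|\le\binom Qi/\binom ni\le(Q/n)^i$. By orthogonality,
$$\|f_\pi-f_{\pi'}\|_1^2\le\sum_{i=d}^{Q}\kappa^{-i}\binom Qi^2\Big/\binom ni\le\sum_{i\ge d}\Big(\frac{eQ^2}{\kappa\,i\,n}\Big)^i\le\sum_{i\ge d}4^{-i}.$$
The last inequality follows from the choice of $c_2$. Since $d\ge c\,n^{1/3}r^{2/3}$, this proves (11).

*Step 3: the three lower bounds.* For Theorem 1, take $k$ and $\theta^\circ$ attaining the sensitivity, let $\mathcal I$ be the $s$ sensitive coordinates, and take $r=1$. Theorem 3 follows, because a singleton has sensitivity $J$. For Theorem 2, take a jump attaining the depth and let $\mathcal I$ contain all coordinates. Take $\theta^\circ=(0,\dots,0)$ if $r=u$, and $\theta^\circ=(1,\dots,1)$ if $r=J-u+1$.

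*Step 4: sharpness of the exponent two.* Bun and Thaler (2020) construct Boolean functions $b$ on $n$ bits, for arbitrarily large $n$, with two properties. Their certificate complexity is at most $n^{1/2+o(1)}$. Any polynomial approximating them uniformly within $1/3$ has degree at least $n^{1-o(1)}$. Sensitivity never exceeds certificate complexity.

An approximation within $(1-\varepsilon)/2$ can be turned into one within $1/3$ by composing it with a univariate polynomial that depends only on $\varepsilon$. Lemma 3 therefore gives distributions $\nu,\nu'$ on $\{0,1\}^n$ with $\nu(b)-\nu'(b)>1-\varepsilon$, whose moments agree below some order $d\ge n^{1-o(1)}$.

Let $q=\lceil\kappa^{-1}\log(2n)\rceil$, and split $J=nq$ coordinates into $n$ blocks of size $q$. Let $S_1$ contain the classes whose vector $y$ of block parities has $b(y)=1$. Its sensitivity is $q$ times that of $b$, so $q\le s\le n^{1/2+o(1)}$.

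Define $\pi,\pi'$ by drawing $y$ from $\nu,\nu'$ and filling each block uniformly subject to its parity. The statistics of a block with parity $y_l$ have density
$$\prod_j\frac{f_{j0}+f_{j1}}2+(-1)^{y_l}\prod_j\frac{f_{j0}-f_{j1}}2,$$
with products taken over the block. By (C1), the second product has $L^1$ norm at most $(1-\kappa)^q\le1/(2n)$.

Multiply these densities over the blocks. In $f_\pi-f_{\pi'}$, every term that uses the second product in fewer than $d$ blocks cancels. Consequently
$$\|f_\pi-f_{\pi'}\|_1\le2\sum_{i\ge d}\binom ni(2n)^{-i}\le4\cdot2^{-d}.$$
Step 1 now gives $\log m^\star\ge n^{1-o(1)}\ge s^{2-o(1)}$. ∎

### 5.6. Proof of Theorem 4(ii) and Remark 3

Condition on the first $\lfloor\varepsilon m\rfloor$ features, and suppose (3) holds. The true joint law of $(\theta,X)$ is then within total variation distance $m^{-\gamma}$ of the law built from $\pi$ and the estimated densities. For $C$ large enough, $4Mm^{-\gamma}\le\eta$.

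The summands of $\hat T_A^n-T_A^n$ therefore have mean at most $2\eta$ in absolute value. If $\pi\in\mathcal P$, the true joint law is also within $2\eta$ of one of the laws used in Step 1 of Table 2. Apart from independence and boundedness, these are the only facts used in Section 5.3. The failure of (3) adds $\varepsilon$ to the error probability and costs at most $\varepsilon m$ in power. The unclassified first features cost at most another $\varepsilon m$. This proves Theorem 4(ii).

For Remark 3, fix $j$ and write $p=\pi(\theta_j=1)$.

In case (a), the sample means $A_1$ of $X$ and $A_2$ of $X^2-1$ estimate $p\mu$ and $p\mu^2$ with mean absolute error $O(m^{-1/2})$. Let $\hat\mu$ minimize $|A_2-\mu'A_1|$ over a $1/m$-net of the allowed values $\mu'$. The population version of this criterion is $p|\mu||\mu-\mu'|$. Hence $\mathbb E(p|\hat\mu-\mu|)=O(m^{-1/2})$.

In case (b), the marginal density $f=1-p+pf_1$ satisfies $p=1-f(1)$ and $pf_1=f-f(1)$. A histogram with bin width of order $m^{-1/3}$ estimates $f$ with expected uniform error $O\{m^{-1/3}(\log m)^{1/2}\}$. From a finite $1/m$-net of the allowed pairs, choose the $(\hat p,\hat f_1)$ whose marginal density is closest to the histogram. The two identities give the same order for $\mathbb E(p\|\hat f_1-f_1\|_1)$.

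In both cases (C1) holds throughout the family, for a suitable $\kappa$. Summing over $J\le m^{1/4}$ studies and applying Markov's inequality gives (3). ∎

## References

Aaronson, S. and Y. Shi (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM 51*, 595–605.

Benjamini, Y. and R. Heller (2008). Screening for partial conjunction hypotheses. *Biometrics 64*, 1215–1222.

Bogdanov, A., Y. Ishai, E. Viola, and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO 2016*.

Borwein, P., T. Erdélyi, and G. Kós (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society 79*, 22–46.

Bun, M. and J. Thaler (2020). A nearly optimal lower bound on the approximate degree of AC⁰. *SIAM Journal on Computing 49*(4).

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association 89*, 1314–1328.

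De, A., R. O'Donnell, and R. A. Servedio (2020). Sharp bounds for population recovery. *Theory of Computing 16*(6), 1–20.

Dvir, Z., A. Rao, A. Wigderson, and A. Yehudayoff (2012). Restriction access. In *Innovations in Theoretical Computer Science*.

Heller, R. and D. Yekutieli (2014). Replicability analysis for genome-wide association studies. *The Annals of Applied Statistics 8*, 481–498.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics 190*, 949–955.

Koch, H., et al. (2022). CLIMB: High-dimensional association detection in large scale genomic data. *Nature Communications 13*, 6874.

Lei, L. and W. Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society: Series B 80*, 649–679.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association 120*, 135–146.

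Liu, Y. and X. Lin (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. *arXiv:2612.05211*.

Luo, Y., W. Fithian, and L. Lei (2024). Estimating the false discovery rate of variable selection. *arXiv:2408.07231*.

Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity 4*, 301–313.

Oliveira, N. L., J. Lei, and R. J. Tibshirani (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *arXiv:2111.09447*.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. In *ACM Symposium on Theory of Computing*, 468–474.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. In *Conference on Learning Theory*. arXiv:1702.05574.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

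Urbut, S. M., G. Wang, P. Carbonetto, and M. Stephens (2019). Flexible statistical methods for estimating and testing effects in genomic studies with multiple conditions. *Nature Genetics 51*, 187–195.

Xiang, D., S. D. Zhao, and T. T. Cai (2019). Signal classification for the integrative analysis of multiple sequences of large-scale multiple tests. *Journal of the Royal Statistical Society: Series B 81*, 707–734.

## A. Three lemmas and their proofs

These lemmas are standard. Inequalities like Lemma 1 appear in Borwein, Erdélyi and Kós (1999).

**Lemma 1.** *Let $F$ be a polynomial with $|F|\le1$ on the unit disc and $|F|\le\zeta$ on $[1-\lambda,1]$, where $0<\lambda\le1/2$. Then $|F(w)|\le\zeta^{\lambda/10}$ for $|w|\le1/4$.*

*Proof.* Assume $\zeta<1$, since the claim is otherwise trivial. In the disc slit along $[1-\lambda,1]$, the harmonic measure of the slit at the origin is
$$\frac2\pi\arcsin\frac{\lambda}{2-\lambda}\ge\frac\lambda\pi$$
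(Ransford, 1995, Chapter 4). By Harnack's inequality in the disc of radius $1/2$, the harmonic measure is at least $\lambda/(3\pi)\ge\lambda/10$ on $|w|\le1/4$. The two-constants theorem gives the result. ∎

**Lemma 2.** *Let $\varphi:\{0,1\}^J\to[0,1]$. Suppose $|\Delta(\varphi)|\le\eta$ for every signed measure with $\|\Delta\|_1=1$ and $\|f_\Delta\|_1\le1/M$. Then $\varphi$ is $(M,\eta)$-estimable.*

*Proof.* The $(M,\eta)$-estimable functions form a convex subset of $\mathbb R^{2^J}$. It is compact, by weak-star compactness of $\{|g|\le M\}$. Its support function at $\Delta$ is $M\|f_\Delta\|_1+\eta\|\Delta\|_1$.

Take $\|\Delta\|_1=1$. If $\|f_\Delta\|_1\le1/M$, the support function is at least $\Delta(\varphi)$ by hypothesis. Otherwise it exceeds one, while $\Delta(\varphi)\le1$. Hence no hyperplane separates $\varphi$ from the set. ∎

**Lemma 3.** *Let $b$ be a real function on a finite subset of a Euclidean space, and let $d\ge1$. Suppose no polynomial of degree below $d$ approximates $b$ uniformly within $(1-\varepsilon)/2$. Then there are distributions $\nu,\nu'$ on that set whose moments of order below $d$ agree, with $\nu(b)-\nu'(b)>1-\varepsilon$.*

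*Proof.* By linear programming duality, the distance from $b$ to those polynomials equals the maximum of $\Delta(b)$ over signed measures of norm one that annihilate them. A maximizer annihilates constants, so it equals $(\nu-\nu')/2$ for two probability distributions. Since $\Delta(b)>(1-\varepsilon)/2$, these have the required properties. ∎
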